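\documentclass[aps,pre,onecolumn,amsfonts,amssymb]{revtex4}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Square-Root Law for Patchwork Sampling of Reversible Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Patchwork sampling confines a Markov chain to the patches of a partition and recovers their weights by counting attempted transitions.
Its cost is governed by the number of patches, their relaxation times, and the waiting times for these attempts.
We ask how small the cost is for the best partition.
Consider finite irreducible reversible chains whose smallest stationary probability is of order $2^{-n}$.
Suppose that the number of slow modes, the relaxation time of the other modes, and the inverse of the smallest nonzero transition probability are polynomial in $n$.
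We prove that some partition has cost $\exp[O(\sqrt{n\ln n})]$, and we construct chains of this class with only two wells for which every partition has cost $\exp[\Omega(\sqrt n)]$.
The optimal cost is polynomial in $n$ if the three quantities above are bounded, or if they are polynomial and the stationary measure is uniform.
Overlapping windows with hard walls gain at most a polynomial.
The upper bounds are existence statements and need no reaction coordinate.
In the appendix we show that a suitable non-strict truncation has polynomial relaxation time on the whole class.
\end{abstract}
\maketitle

\section{Introduction}

A simulation of a metastable system equilibrates within a well long before it crosses to another one.
The relative weights of the wells are therefore the expensive part of the stationary measure, and the time to obtain them from one trajectory can grow exponentially with the system size.

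One family of methods changes the measure by a bias, as in umbrella and multicanonical sampling \cite{TV77,BN92}.
Another family confines the dynamics by hard walls. It includes successive umbrella sampling \cite{VM04}, Voronoi milestoning \cite{VV09}, and boxed molecular dynamics \cite{GPS09}.
K\"ursten and Behn \cite{KB16} formulated the second approach for general Markov chains, using the truncated processes of Kelly \cite{Kelly79}.
In their patchwork sampling one run is confined to each set of a partition, and the weights follow from the numbers of rejected moves between the sets.
They show by examples that a well chosen partition removes the problem of rare transitions.
This leaves open for which systems such a partition exists and how much it can achieve.

Next we recall what is known.
Decomposition theorems \cite{MR02} and the error analysis of stratification \cite{DTVW20} start from given windows.
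Lee, Santana-Gijzen, and Weare \cite{LSW26} obtain polynomial relative error bounds for Gaussian windows, given a low-dimensional collective variable whose fibers satisfy a logarithmic Sobolev inequality.
Koehler, Lee, and Vuong \cite{KLV24} assume only few slow modes, but start from samples of the stationary measure.
Closest to our question is a theorem of Oveis Gharan and Trevisan \cite{OGT14}, by which a graph with few small eigenvalues splits into few well connected parts.
These parts are the wells. Transitions between them are as rare as before, so counting does not give their weights.

In this paper we include the weights.
This requires a sequence of patches leading from each well down to the transition region, with a patch on every intermediate scale of probability, and each of them has to relax quickly between its own walls.
We show that such patches exist at a cost whose logarithm is at most about the \emph{square root} of the range of the energy $-\ln\Pi$, provided that there are few slow modes and no very unlikely single moves.
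We also show that the square root is necessary, even for two wells.
This determines the worst-case cost of the best patchwork up to a factor $\sqrt{\ln n}$ in the exponent.

The proofs borrow several tools.
These are the partition theorem and the minimum cut assignment of Ref.~\cite{OGT14}, the repeated removal of sparse cuts \cite{KVV04}, routing along random walks \cite{BFU94}, and the small intersections of graphs of polynomials \cite{NW94}.
For a uniform measure our intermediate sets are embeddings of a small graph into an expander, in the spirit of Ref.~\cite{KR96}.
A balance between the number of levels and the loss per level similar to ours occurs in distributed routing \cite{GKS17}.

In Sec.~\ref{sec:cost} we define the cost and state the results.
Section~\ref{sec:cond} collects facts about conductance.
In Sec.~\ref{sec:upper} we construct good partitions, and in Sec.~\ref{sec:lower} the chains which attain the lower bound.
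The appendix treats non-strict truncation.

\section{Cost of a Patchwork\label{sec:cost}}

We consider an irreducible reversible Markov chain on a finite set $X$, $|X|\ge2$, with transition probabilities $P(y|x)$ and stationary measure $\Pi$.
We call $\Pi(A)$ the mass of $A$.
For $x\ne y$ the symmetric quantity $c(x,y)=\Pi(x)P(y|x)$ is the capacity, and pairs of positive capacity are edges.
For disjoint sets $c(A,B)$ is the total capacity between them.

The chain truncated to $A$ rejects all moves out of $A$.
Its stationary measure is $\Pi(\cdot|A)$. We denote its spectral gap by $\gamma(A)$, with $\gamma=1$ for a single state.
For a partition $(X_1,\dots,X_N)$ the run in $X_i$ attempts a move to $X_j$ at the rate $c(X_i,X_j)/\Pi(X_i)$.
The ratio of the counts in the two directions thus estimates the ratio of the weights \cite{KB16}.

The \emph{cost} of the partition is the smallest $Q$ with the following properties.
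\begin{enumerate}
\item[(i)] There are $N\le Q$ patches.
\item[(ii)] Each patch has $\gamma(X_i)\ge1/Q$.
\item[(iii)] The patches form a connected graph if we link $X_i$ and $X_j$ whenever
\begin{align}
c(X_i,X_j)\ge\max\{\Pi(X_i),\Pi(X_j)\}/Q. \label{eq:link}
\end{align}
\end{enumerate}
We write $Q^*$ for the smallest cost of any partition.
Conditions (i) and (ii) ask for few runs which equilibrate quickly. The role of (iii) is as follows.

\begin{proposition}\label{prop:cost}
Run each truncated chain for $t$ steps from its stationary measure.
If the cost is $Q$ and $0<\varepsilon\le1$, the counts along a spanning tree of links give all $\Pi(X_i)$ within a factor $e^{\pm\varepsilon}$ with probability at least $1-640Q^5/(\varepsilon^2t)$.
Conversely, suppose that with probability at least $1/2$ the pairs with nonzero counts in both directions form a connected graph. Then (iii) holds with $Q=N^2t$.
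\end{proposition}

\begin{proof}
For a link put $g(x)=P(X_j|x)$ on $X_i$. Its mean $q$ is at least $1/Q$ and its variance at most $q$.
A rejected move leaves the state unchanged.
Hence the indicators of attempts at times $u<u'$ have covariance $\langle g-q,\widehat P^{\,u'-u-1}(g-q)\rangle$, where $\widehat P$ is the truncated kernel.
By (ii) the count has variance at most $tq+4tQq$, and relative variance at most $5Q^2/t$.
By Chebyshev's inequality the at most $2Q$ counts all have relative error at most $\varepsilon/(8Q)$ with the stated probability.
Multiplying along the tree and normalizing gives the first claim.
A pair violating Eq.~\eqref{eq:link} has two nonzero counts with probability less than $t/Q$. A union bound gives the second claim.
\end{proof}

Let $0=\lambda_0<\lambda_1\le\dots$ be the eigenvalues of $1-P$, with $\lambda_{|X|}=\infty$.
Let $p$ be the smallest nonzero $P(y|x)$ with $x\neq y$. We put
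\begin{align}
s=\min_{1\le k\le|X|}\max\{k,1/\lambda_k\},\qquad
n=\log_2\frac{2}{\Pi_{\min}},\qquad
\Delta=\ln\frac{\Pi_{\max}}{\Pi_{\min}},\qquad
\Lambda=\frac{sn}{p}.
\end{align}
Thus all but at most $s$ modes relax within a time $s$, however slow the exceptional ones are.
The number $\Delta\le n$ is the range of the energy.
Note that $n\ge2$ and $|X|<2^n$.
All constants, including those in $O(\cdot)$, are universal.

\begin{theorem}\label{thm:upper}
Let $\delta=\min\{\Delta,(s/p)^4\}$. Every finite irreducible reversible chain satisfies
\begin{align}
s\le Q^*\le\Lambda^{C}\exp\big(C\sqrt{\delta\ln\Lambda}\big). \label{eq:main}
\end{align}
Moreover, let $Q$ be the right-hand side and $x_*$ any given state. There is a partition of cost at most $Q$ in which $x_*$ has conditional probability at least $1/Q$ within its patch.
\end{theorem}

\begin{theorem}\label{thm:lower}
For arbitrarily large $\Delta$ there are finite irreducible reversible chains with at most three neighbors per state, $p=1/8$, $n=O(\Delta)$, $\lambda_1\le e^{-\Delta}$, and $1/\lambda_2=O(\Delta^4)$, for which
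\begin{align}
Q^*\ge\exp\big(\sqrt\Delta/3\big).
\end{align}
\end{theorem}

For these chains $\Lambda$ is polynomial in $\Delta$, so Eq.~\eqref{eq:main} gives $\ln Q^*=O(\sqrt{\Delta\ln\Delta})$.
In two cases the bound \eqref{eq:main} is polynomial.
If $s$ and $1/p$ are bounded, it is polynomial in $n$.
If $\Delta=O(\ln\Lambda)$, as for purely entropic barriers, then $s\le Q^*\le(sn/p)^{O(1)}$.

\subsection{Example}

Consider $\dot{\mathbf x}=-\nabla U(\mathbf x)+\boldsymbol\xi(t)$ for $d$ coordinates in a box, with white noise of strength $\sigma$.
Discretize it by the nearest neighbor Metropolis chain for $\exp(-2U/\sigma^2)$ on a grid with polynomially many points per coordinate.
Suppose that $2U/\sigma^2$ has range $O(d)$ and changes by at most one along an edge.
Then $p\ge1/(2ed)$, $\Delta=O(d)$, and $n=O(d\ln d)$.
If $s$ is polynomial in $d$, some patchwork has cost $\exp[O(\sqrt{d\ln d})]$, whatever the shapes of the wells and of the barriers.

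\section{Conductance\label{sec:cond}}

We often use that for any set $S$ and any edge $\{x,y\}$
\begin{align}
c(S,X\setminus S)\le\Pi(S),\qquad
p\max\{\Pi(x),\Pi(y)\}\le c(x,y)\le\min\{\Pi(x),\Pi(y)\}. \label{eq:basic}
\end{align}
The conductance $\phi(A)$ is the minimum of $c(S,A\setminus S)/\Pi(S)$ over nonempty $S\subset A$ with $\Pi(S)\le\Pi(A)/2$. For a single state we put $\phi=1$.
Cheeger's inequality \cite{SJ89} reads
\begin{align}
\phi(A)^2/2\le\gamma(A)\le2\phi(A). \label{eq:cheeger}
\end{align}
Let $V_A(F)=\sum_{\{x,y\}\subset A}c(x,y)|F(x)-F(y)|$.
Integration over the level sets on both sides of a median shows that $\phi(A)\ge\phi$ if and only if
\begin{align}
\min_a\sum_{x\in A}\Pi(x)|F(x)-a|\le V_A(F)/\phi\qquad\text{for all }F. \label{eq:L1}
\end{align}
By Eq.~\eqref{eq:basic}, a set with at most half of the mass of $A$ grows in mass by a factor of at least $1+\phi(A)\ge2^{\phi(A)}$ when its neighbors in $A$ are added. We call this the growth property.
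Equations \eqref{eq:cheeger} and \eqref{eq:L1} and the next lemma also apply to graphs from which edges have been deleted.

\begin{lemma}\label{lem:giant}
Let $\phi(A)\ge\phi$ and $\varepsilon<\phi/2$. Divide $A$ into classes such that the total capacity between different classes is at most $\varepsilon\Pi(A)$.
Then one class has mass at least $(1-\varepsilon/\phi)\Pi(A)$.
\end{lemma}

\begin{proof}
If no class had more than half of the mass, summing their boundaries would give $2\varepsilon\ge\phi$.
So one class does, and we apply the definition of $\phi(A)$ to its complement.
\end{proof}

\begin{lemma}\label{lem:clean}
Let $A_1,\dots,A_L\subset A$ and $0<\eta\le1$.
One can delete edges of total capacity at most $\eta nL\,\Pi(A)$ such that, in the remaining graph, every connected component of every $A_j$ has conductance at least $\eta$.
\end{lemma}

\begin{proof}
As long as a component of some $A_j$ has a subset $S$ violating the claim, delete the edges between $S$ and the rest of this component.
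Charge $\eta\Pi(x)$ to the pair $(x,j)$ for each $x\in S$, which pays for the deletion.
Whenever $(x,j)$ is charged, the mass of the component of $x$ in $A_j$ is at least halved. This happens at most $n$ times.
\end{proof}

Theorem 1.5 of Ref.~\cite{OGT14} states the following.
If the $(k+1)$-th smallest eigenvalue of the normalized Laplacian of a weighted graph is $\lambda>0$, the vertices can be partitioned into at most $k$ sets which induce connected subgraphs of conductance $\Omega(\lambda/k^2)$.
There the weighted degree takes the place of $\Pi$.
In any connected subgraph with at least two states the degree lies between $p\Pi(x)$ and $\Pi(x)$.
Hence $\lambda\ge\lambda_k$, and passing to our conductance loses at most a factor $p$.
We take the $k$ which defines $s$, and single states if $k=|X|$.
This gives a partition of $X$ into at most $s$ sets, called \emph{wells}, of conductance at least
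\begin{align}
\phi_0=c_0(p/s)^3,
\end{align}
with a universal $c_0\in(0,1]$.
By the growth property a ball of radius $\lceil n/\phi_0\rceil$ in a well contains more than half of its mass.
So each well has diameter at most $2\lceil n/\phi_0\rceil$, and the graph $X$ has diameter $\Lambda^{O(1)}$.

\section{Construction of a Patchwork\label{sec:upper}}

We begin with the idea.
We want to descend from a well to a single state through subsets of good conductance.
To this end we label some states by the corners of a hypercube, connect adjacent corners, and take the subcubes.
A single path is a poor connection, since it may lead through states much lighter than its ends.
We therefore replace each light stretch of the path by $R$ thinner paths, and repeat this on their light stretches.
A large $R$ leaves some states underused, while each repetition loses a polynomial factor. The square root results from balancing these two losses.
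The sets obtained in this way overlap, and in a second step we turn them into a partition.

\subsection{Descending from a Well}

\begin{proposition}\label{prop:ladder}
Every well $A$ contains an increasing sequence of at most $n+2$ sets which starts with a single state and ends with $A$, such that all sets have conductance at least $1/M$ and consecutive masses differ by a factor of at most $M$. Here
\begin{align}
\ln M=O\big(\ln\Lambda+\sqrt{\delta\ln\Lambda}\big). \label{eq:M}
\end{align}
\end{proposition}

\begin{proof}
\emph{Levels.}
Let $m$ be a median of the function $x\mapsto\Pi(x)$ under $\Pi(\cdot|A)$, and let $t=\lceil\phi_0^{-1}\log_2(8/\phi_0)\rceil$.
Let $A'$ consist of the states within distance $t$ in $A$ of both $\{x:\Pi(x)\le m\}$ and $\{x:\Pi(x)\ge m\}$.
By the growth property the states farther than $t$ from one of these two sets have mass at most $2^{-\phi_0t}\Pi(A)/2$.
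Thus $\Pi(A\setminus A')\le\phi_0\Pi(A)/8$.
By Eq.~\eqref{eq:basic} the range of $\ln\Pi$ on $A'$ is at most $\min\{\Delta,2t\ln(1/p)\}=O(\delta)$.
We put
\begin{align}
R=\big\lceil\Lambda e^{\sqrt{\delta\ln\Lambda}}\big\rceil\ge 2/p,\qquad
\mu_j=\tfrac12R^j\min_{x\in A'}\Pi(x),\qquad
A_j=\{x\in A':\Pi(x)\le\mu_j\}.
\end{align}
Then $A_0$ is empty. The first $L$ with $A_L=A'$ satisfies $L\le2n$ and $L=O(1+\sqrt{\delta/\ln\Lambda})$.
We apply Lemma~\ref{lem:clean} with $\eta=\phi_0/(8nL)$. From now on components and paths refer to the remaining graph.

\emph{Corners.}
We apply Lemma~\ref{lem:giant} in the original graph to the classes formed by $A\setminus A'$ and the components of $A_L$.
It shows that one component has mass at least $3\Pi(A)/4$.
Given a component $G$ of $A_j$, let $W=G\setminus A_{j-1}$.
Suppose that $\Pi(W)\le\eta\Pi(G)/(4L)$.
Then Lemma~\ref{lem:giant}, applied to $W$ and the components of $G\setminus W$, gives a component of $A_{j-1}$ of mass at least $[1-1/(4L)]\Pi(G)$, and we pass to it.
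The mass stays at least $\Pi(A)/2$ and $A_0$ is empty, so this procedure stops at some $j\ge1$.
There
\begin{align}
\Pi(W)\ge\eta\Pi(A)/(8L). \label{eq:W}
\end{align}
Let $\mu=\mu_{j-1}$, so that the states of $W$ have masses in $(\mu,R\mu]$.
Choose $b$ with $2^b\le|W|<2^{b+1}$, so $b\le n$, and identify $2^b$ states of $W$ with the corners of $\{0,1\}^b$.

\emph{Routing on one level.}
A \emph{request of level $i$} is a pair of distinct states of $A_i\setminus A_{i-1}$ in the same component of $A_i$. It carries the weight $\mu_{i-1}$.
A list of such requests, with repetitions allowed, has load at most $\kappa\ge1$ if those with an endpoint at $x$ have total weight at most $\kappa\Pi(x)$, for every $x$.
The edges of the cube form a list of level $j$ and load at most $n$.

Let $\tau=\lceil4n/\eta^2\rceil$ and $D=4(\tau+1)+n/p=\Lambda^{O(1)}$.
We claim that the requests of a list can be joined by simple paths in $A_i$ with at most $2\tau$ edges, such that
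\begin{align}
\text{the paths through }u\text{ have total weight at most }D\kappa\Pi(u)\quad\text{if }\Pi(u)\ge p\mu_{i-1}. \label{eq:load}
\end{align}
On a component $G$ of $A_i$ consider the lazy walk which moves from $x$ to $y$ with probability $c(x,y)/[2\Pi(x)]$.
Its spectrum is nonnegative and its gap is at least $\eta^2/4$.
After $\tau$ steps its distribution has density at least $1-e^{-n}/\Pi_{\min}\ge1/2$ with respect to $\Pi(\cdot|G)$.
Independently for each request, draw a state from $\Pi(\cdot|G)$ and run the walk from both endpoints, conditioned to be at this state at time $\tau$. Join the two walks and erase loops.
Each half has density at most $2$ with respect to the unconditioned walk.
Since $\Pi$ is stationary, the expected weight through $u$ is at most $2(\tau+1)\kappa\Pi(u)$.
The number $N_u$ of paths through $u$ is a sum of independent indicators.
Hence $\langle e^{N_u}\rangle\le e^{2\langle N_u\rangle}$, and $N_u\ge2\langle N_u\rangle+n$ has probability at most $e^{-n}<1/|X|$.
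So for some realization the weight through every $u$ is at most $4(\tau+1)\kappa\Pi(u)+n\mu_{i-1}$. This gives Eq.~\eqref{eq:load}.

\emph{Cables.}
Consider a maximal stretch of such a path inside $A_{i-1}$.
Its end states have neighbors heavier than $\mu_{i-1}$, so their masses exceed $p\mu_{i-1}\ge\mu_{i-2}$.
If the stretch has more than one state, we discard its edges and its interior, and issue $R$ requests of level $i-1$ between its end states.
Their total weight is $\mu_{i-1}$, so by Eq.~\eqref{eq:load} the new list has load at most $D\kappa$.
We iterate down to level one, where no stretches remain.

Each edge of the cube has now become a network, which we call a cable.
A random route through it follows the top path and, at each discarded stretch, continues recursively through one of the $R$ requests, chosen uniformly.
It uses a given request of level $i$ of this cable at most once, and does so with probability $\mu_{i-1}/\mu$.
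The routes have three properties.
\begin{enumerate}
\item[(a)] A route visits at most $(2\tau)^L+1\le D^L$ states.
\item[(b)] Each state $u$ of a cable is visited with probability at least $\Pi(u)/(R\mu)$. Indeed, $u$ lies on a retained edge of a path of some level $i$, and then $\Pi(u)\le R\mu_{i-1}$.
\item[(c)] The expected number of traversals of an edge $\{x,y\}$, summed over all cables, is at most $nD^Lc(x,y)/(p\mu)$. Indeed, the edge can be retained only on the level $i$ for which its heavier end lies in $A_i\setminus A_{i-1}$, and there Eqs.~\eqref{eq:load} and \eqref{eq:basic} apply.
\end{enumerate}

\emph{Subcubes.}
Let $B_0$ be the corner $0$. For $1\le h\le b$ let $B_h$ consist of all states on the cables of the subcube spanned by the first $h$ coordinates.
By (a) and (b),
\begin{align}
2^h\mu\le\Pi(B_h)\le nRD^L2^h\mu. \label{eq:Bmass}
\end{align}
Given a function $F$, let $a$ be its median over the corners of the subcube.
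Let $T$ be the sum of the absolute increments of $F$ along a route, averaged over the route and summed over the cables of the subcube.
A set of at most half of the corners of a cube has at least as many boundary edges as elements.
Therefore $\sum_{\text{corners}}|F-a|\le T$.
On a route, $|F-a|$ is at most its value at the first corner plus the sum of the absolute increments, and each corner belongs to at most $n$ cables.
Using (b), (a), and (c) we obtain
\begin{align}
\sum_{u\in B_h}\Pi(u)|F(u)-a|\le R\mu D^L(n+1)T\le\frac{n(n+1)RD^{2L}}{p}\,V_{B_h}(F).
\end{align}
By Eq.~\eqref{eq:L1} this bounds the conductance of $B_h$ from below.
Finally $\Pi(B_b)\ge\Pi(W)/(2R)$.
With Eqs.~\eqref{eq:W} and \eqref{eq:Bmass}, the sequence $B_0\subset\dots\subset B_b\subset A$ has the required properties for $M=R\Lambda^{O(L)}$, which satisfies Eq.~\eqref{eq:M}.
\end{proof}

\subsection{Removing the Overlaps}

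For $M\ge2$, a \emph{window system of cost $M$} is a cover of $X$ by at most $M$ sets of conductance at least $1/M$, called windows, which form a connected graph if we join $B$ and $B'$ whenever $\Pi(B\cap B')\ge\max\{\Pi(B),\Pi(B')\}/M$.
Differences of windows are not suitable as patches, since they may fall into very many fragments.
We will see, however, that almost all fragments can be attached to large pieces on the next lower scale.

\begin{proposition}\label{prop:overlap}
A window system of cost $M$ yields a partition of cost at most $Q=(Mn)^{O(1)}$, such that at least half of the mass of each window $B$ lies in patches of mass at most $Q\Pi(B)$.
\end{proposition}

\begin{proof}
\emph{Pieces.}
Let $Z=100M^7$ and $\nu_j=Z^j$ for $j\in\mathbb Z$.
A window has scale $j$ if its mass lies in $(\nu_{j-1},\nu_j]$.
Let $Y_j$ be the union of the windows of scale at most $j$, and $T_j=Y_j\setminus Y_{j-1}$.
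Then $\Pi(Y_j)\le M\nu_j$, and at most $M$ of the $T_j$ are nonempty.
Lemma~\ref{lem:clean} with $L=1$ and $\eta=1/(nMZ^2)$ splits $T_j$ into pieces of conductance at least $\eta$, with total capacity at most $\nu_{j-2}$ between them.
A piece is large if its mass exceeds $\nu_{j-1}/2$, and small otherwise.
There are at most $2MZ$ large pieces in $T_j$ and at most $N_0=2M^2Z$ in all.

A small piece $S\subset T_j$ shares a mass of at least $\Pi(S)/M$ with some window of scale $j$, and this is less than half of that window. Hence
\begin{align}
c(S,Y_j\setminus S)\ge\Pi(S)/M^2. \label{eq:small}
\end{align}
Summing, the small pieces of $T_j$ have total mass at most $M^2(2\nu_{j-2}+M\nu_{j-1})\le2M^3\nu_{j-1}$.
Let $E_j$ be the part of $Y_{j-1}$ outside the large pieces of $T_{j-1}$. The same bound on scale $j-1$ gives $\Pi(E_j)\le3M^3\nu_{j-2}$.

\emph{Cores.}
Suppose that a small piece $S\subset T_j$ has capacity at least $\Pi(S)/(2M^2)$ to the large pieces of $T_{j-1}$.
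Then we attach it to one of them to which its capacity is at least $\beta\Pi(S)$, where $\beta=1/(4M^3Z)$.
By Eq.~\eqref{eq:small} every other small piece has capacity at least $\Pi(S)/(2M^2)$ to $E_j$ and the other pieces of $T_j$.
So the unattached ones have total mass at most $2M^2(2+3M^3)\nu_{j-2}\le8M^5\nu_{j-2}$.

A large piece $G\subset T_j$ together with its attached pieces $S_i$ is a \emph{core} of scale $j$.
Cores are disjoint, and those of scale $j$ have mass at most $3M^3\nu_j$.
Their conductance is at least $\eta\beta/2$.
To see this, let $a$ and $a_i$ be the optimal constants in Eq.~\eqref{eq:L1} on $G$ and $S_i$. Then
\begin{align}
\beta\sum_i\Pi(S_i)|a_i-a|
\le\sum_i\sum_{x\in S_i,\,y\in G}c(x,y)\big[|a_i-F(x)|+|F(x)-F(y)|+|F(y)-a|\big]
\le V_{\rm core}(F)/\eta,
\end{align}
and the deviations of $F$ from $a$ on $G$ and from $a_i$ on $S_i$ add at most $V_{\rm core}(F)/\eta$.

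\emph{Links.}
A window $B$ of scale $j$ is covered by cores of scales $j$ and $j-1$, up to an exceptional set of mass at most $10M^5\nu_{j-2}\le\Pi(B)/(10M^2)$.
These cores have mass at most $3M^3Z\,\Pi(B)$.
Link two cores if they satisfy Eq.~\eqref{eq:link} with $Q_0=30M^5ZN_0^2$ in place of $Q$.
The unlinked pairs of cores of scales $j$ and $j-1$ then have total capacity at most $\Pi(B)/(10M^2)$.
Divide $B$ into the exceptional set and the parts covered by the different components of the link graph.
By Lemma~\ref{lem:giant}, one component covers a fraction $1-1/(5M)$ of $B$ with its cores of scales $j$ and $j-1$.
For two joined windows these covered parts intersect, so the component is the same.
Hence one component serves all windows. We keep its cores $K_1,\dots,K_N$ and discard the others.

\emph{Patches.}
Among the partitions $(X_1,\dots,X_N)$ of $X$ with $K_i\subset X_i$, choose one with the least total capacity between different patches.
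Let $S\subset X_i\setminus K_i$.
It contains at most half of any window, so $c(S,X\setminus S)\ge\Pi(S)/M^2$ as in Eq.~\eqref{eq:small}.
Moving $S$ to another patch $X_l$ does not lower the total capacity, so $c(S,X_i\setminus S)\ge c(S,X_l)$. Therefore
\begin{align}
c(S,X_i\setminus S)\ge\Pi(S)/(N_0M^2). \label{eq:rest}
\end{align}
For $S=X_i\setminus K_i$ this gives $\Pi(X_i)\le(1+N_0M^2)\Pi(K_i)$.
So the links persist with a polynomially larger $Q$, and the claim on the masses of the patches holds.
Let $a$ be the optimal constant for $F$ on $K_i$.
Integrating Eq.~\eqref{eq:rest} over the level sets of $|F-a|$ in $X_i\setminus K_i$ gives
\begin{align}
\sum_{X_i\setminus K_i}\Pi|F-a|\le N_0M^2\Big[V_{X_i}(F)+\sum_{K_i}\Pi|F-a|\Big].
\end{align}
The last sum is at most $2V_{X_i}(F)/(\eta\beta)$.
Thus $1/\phi(X_i)=(Mn)^{O(1)}$, and Eq.~\eqref{eq:cheeger} gives (ii).
\end{proof}

\subsection{Joining the Wells}

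\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We take as windows the sets of Proposition~\ref{prop:ladder} for all wells. They cover $X$.
We join $x_*$ by a shortest path to the first set of each sequence, and add $\{x_*\}$ and every state and every edge of these paths as further windows.
An edge has conductance at least $p$, and its mass is at most $2/p$ times the mass of either end.
By the bound on the diameter there are $\Lambda^{O(1)}$ windows.
They form a window system whose cost satisfies Eq.~\eqref{eq:M}.
Proposition~\ref{prop:overlap} gives the upper bound, and for the window $\{x_*\}$ it gives the statement on $x_*$.

For the lower bound take any partition of cost $Q$.
The functions with mean zero on every patch form a subspace of codimension $N$, on which the Rayleigh quotient of $1-P$ is at least $1/Q$ by (ii).
So $\lambda_N\ge1/Q$ and $s\le Q$.
\end{proof}

\section{Two Wells without a Polynomial Patchwork\label{sec:lower}}

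We now show that the repeated loss in the construction of the cables is real.
We build a block with many heavy states, called ports.
The block as a whole relaxes quickly.
A light subset of it, however, can hardly connect two ports, since its capacity to do so is halved on each of $\ell$ levels.
Each level uses an energy range of order $\ell$, so that $\Delta$ is of order $\ell^2$.
Joining such blocks along a locally sparse graph gives a well in which no set of intermediate mass relaxes quickly.

In this section $\Pi$ is not normalized, which affects neither conductances nor Eq.~\eqref{eq:link}.
Every edge has capacity $c(x,y)=\min\{\Pi(x),\Pi(y)\}/4$, so the dynamics is a Metropolis chain.

\subsection{The Block}

For a large integer $\ell$ let
\begin{align}
K=2^\ell,\qquad r=K^3,\qquad d=3\ell^2,\qquad v=2r^\ell.
\end{align}
We identify the elements of the field $\mathbb F_r$, called letters, with binary words of length $3\ell$.
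Let $\mathcal P_j$ be the additive group of polynomials over $\mathbb F_r$ of degree at most $j$ whose coefficient of $z^j$ is $0$ or $1$. Thus $|\mathcal P_\ell|=v$.
For a word $\omega$ consisting of the letters $x_1,\dots,x_i$ put $q_\omega(z)=(z-x_1)\cdots(z-x_i)$.

The states of the block are the pairs $(f,\omega)$ with $f\in\mathcal P_\ell$ and $\omega$ a binary word of length $|\omega|\le d$.
Their masses are $2^{-|\omega|}$, so the block has mass $(d+1)v$.
For fixed $f$ they form a binary tree, whose edges append one bit.
Its root has mass one and is the port $f$.
At a leaf the word consists of $\ell$ letters, and we join $(f,\omega)$ to $(f+q_\omega,\omega)$.
This is a matching of the leaves, since the field has characteristic two.

\begin{lemma}\label{lem:block}
The block has conductance at least $1/(60\ell^2)$.
\end{lemma}

\begin{proof}
Let $F$ be a function with values $F_f$ at the ports, and $V=V_{\rm block}(F)$.
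The quantity $\|g\|=\sum_f|F_f-F_{f+g}|$ is subadditive in $g\in\mathcal P_\ell$.
The path from a port to a uniformly chosen leaf and across the matching uses each edge with a probability equal to four times its capacity.
Continuing up to the port $f+q_\omega$ and summing over $f$ gives $\langle\|q_\omega\|\rangle\le8V$.

Now condition $\omega$ to have distinct letters, an event of probability at least $1/2$.
Let $\omega^i$ arise from $\omega$ by drawing the $i$-th letter anew, independently for each $i$.
Then $q_\omega+q_{\omega^i}$ is a uniformly distributed multiple of $\prod_{l\ne i}(z-x_l)$, and these $\ell$ products are a basis of the polynomials of degree less than $\ell$.
With a fair bit $\epsilon$, the polynomial $g=\epsilon q_\omega+\sum_i(q_\omega+q_{\omega^i})$ is thus uniform on $\mathcal P_\ell$.
The words $\omega$ and $\omega^i$ have density at most $2$ with respect to uniform words, so $\langle\|g\|\rangle\le16(2\ell+1)V\le48\ell V$.
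Hence $\sum_f|F_f-a|\le48\ell V$, where $a$ is the value at a suitable port.
The deviations of $F$ from the values at the roots contribute at most $4V$ for each of the $d$ depths.
Equation~\eqref{eq:L1} and $48\ell+4d\le60\ell^2$ give the claim.
\end{proof}

The block is hierarchical.
For $0\le j\le\ell$ fix a word $\rho$ of $\ell-j$ letters and a residue class modulo $q_\rho$.
The states $(f,\omega)$ with $f$ in this class and $\omega$ beginning with $\rho$ form a \emph{subblock of level $j$}.
Its ports are the states $(f,\rho)$, of mass $m_j=r^{j-\ell}$.
Since $q_\rho$ divides $q_\omega$ at its leaves, only the ports have neighbors outside the subblock.
We label the ports by the quotient $g\in\mathcal P_j$ in the division of $f$ by $q_\rho$.

For $j\ge1$ the subblock contains $r^2$ subblocks of level $j-1$, its children. They are labeled by the next letter $x$ and the value $y=g(x)$.
From the port $g$ a binary tree of depth $3\ell$ descends, whose $r$ ends are ports of the children $(x,g(x))$.
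The trees of two different ports meet at most $j$ common children, because two different polynomials of $\mathcal P_j$ agree in at most $j$ points.

\begin{lemma}\label{lem:isolate}
Let $S$ be a subset of a subblock of level $j$ with $\Pi(S)\le Km_j$.
Then there are disjoint sets $U_g\subset S$ with $g\in U_g$, one for each port $g\in S$, such that
\begin{align}
\sum_gc(U_g,S\setminus U_g)\le\theta_j\Pi(S),\qquad\theta_j=2^{-j}+4/K.
\end{align}
\end{lemma}

\begin{proof}
For $j=0$ take $U_g=\{g\}$.
Let $j\ge1$, and call a tree active if its port lies in $S$.
The number $t$ of active trees is at most $\Pi(S)/m_j\le K$.
We start with $U_g$ equal to the part of $S$ on the tree of $g$, including its ends.

Call a child good if it meets exactly one active tree and its intersection $S'$ with $S$ has mass at most $Km_{j-1}$.
Let $e$ be the end of this tree in a good child. If $e\notin S$ there is nothing to do.
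Otherwise the induction hypothesis for $S'$ provides sets $U'_{e'}$.
Both sets
\begin{align}
U'_e\qquad\text{and}\qquad S'\setminus\bigcup_{e'\ne e}U'_{e'}
\end{align}
contain $e$ and no other port of the child.
Their boundaries in $S'$ have capacity at most $\theta_{j-1}\Pi(S')$ \emph{together}.
We add the one with the smaller boundary to $U_g$.
The $U_g$ stay disjoint, and the good children contribute at most $\theta_{j-1}\Pi(S)/2$ to their boundaries.

Each end of an active tree in any other child contributes at most its mass $m_{j-1}$.
At most $\Pi(S)/(Km_{j-1})$ such ends lie in children which meet only one active tree.
A child meeting $u\ge2$ active trees contains $u\le u(u-1)$ ends, and the sum of $u(u-1)$ over all children is at most $jt^2$.
These ends therefore contribute at most
\begin{align}
\Pi(S)/K+jt^2m_{j-1}\le(1/K+jK/r)\,\Pi(S)\le2\Pi(S)/K.
\end{align}
The claim follows from $\theta_{j-1}/2+2/K=\theta_j$.
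\end{proof}

\subsection{The Wells}

We need a host graph on $H=v^{10}$ vertices with three properties.
All degrees are at most $v$.
Every set of $u\le H/2$ vertices has at least $uv/8$ outgoing edges.
Every set of $u\le v^3$ vertices spans at most $2u$ edges.
Such a graph exists for large $\ell$.
Indeed, include each edge independently with probability $v/(2H)$.
By Chernoff's bounds the first two properties fail with probability at most $He^{-v/6}+\sum_{u\ge1}(He^{-v/32})^u$.
The third fails with probability at most
\begin{align}
\sum_{u\le v^3}H^u\binom{u(u-1)/2}{2u}\Big(\frac{v}{2H}\Big)^{2u}\le\sum_{u\le v^3}\Big(\frac{u^2v^2}{H}\Big)^u\le\sum_{u\ge1}v^{-2u}.
\end{align}
Both bounds tend to zero.

A well consists of one block for each host vertex.
Each host edge becomes an edge between ports of the two blocks, and no port is used twice.
The state space $X$ consists of two such wells and one more edge, the bridge, which joins a leaf of the first to a leaf of the second.

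Every state has at most three neighbors, $p=1/8$, $\Delta=3\ell^2\ln2$, and $n=O(\ell^2)$.
Equation~\eqref{eq:cheeger} for the cut at the bridge gives $\lambda_1\le e^{-\Delta}$.
To bound $\lambda_2$, let $F$ be a function on a well, $V=V_{\rm well}(F)$, and $a_i$ the optimal constant on block $i$.
By Lemma~\ref{lem:block} the deviations from the $a_i$ contribute $O(\ell^2)V$ to Eq.~\eqref{eq:L1}.
Ports have mass one, so also the sum of $|a_i-a_{i'}|$ over the host edges is $O(\ell^2)V$.
By the second property of the host graph, a median $a$ of the $a_i$ satisfies $(d+1)v\sum_i|a_i-a|=O(\ell^4)V$.
So each well has conductance $\Omega(\ell^{-4})$ and gap $\Omega(\ell^{-8})$.
Considering functions with mean zero on both wells we find $1/\lambda_2=O(\ell^8)=O(\Delta^4)$.

\begin{lemma}\label{lem:gap}
Every set $S\subset X$ with $v^2\le\Pi(S)\le v^3$ has $\gamma(S)\le24/K$.
\end{lemma}

\begin{proof}
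Call a block heavy if its intersection with $S$ has mass more than $K$, and light otherwise.
There are at most $\Pi(S)/K\le v^3$ heavy blocks, hence at most $2\Pi(S)/K$ host edges between them, each of capacity $1/4$.
We delete these edges and the bridge.
Within each light block we also delete the boundaries of the sets $U_g$ of Lemma~\ref{lem:isolate}, with $\theta_\ell=5/K$.
The deleted capacity is at most $6\Pi(S)/K$.

A path in $S$ which now enters a light block through the port $g$ stays in $U_g$, and can leave only through the same port.
So every component of $S$ is contained in one block together with at most $v$ of the sets $U_g$.
Its mass is at most $(d+1)v+Kv\le\Pi(S)/2$.
Summing the boundaries of all components gives $\phi(S)\le12/K$, and Eq.~\eqref{eq:cheeger} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a partition has cost $Q<K/24$.
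By Lemma~\ref{lem:gap} no patch has its mass in $[v^2,v^3]$.
By (i) some patch has mass at least $v^{11}/Q>v^3$.
By Eqs.~\eqref{eq:link} and \eqref{eq:basic} the masses of linked patches differ by a factor of at most $Q<v$.
So by (iii) all patches are heavier than $v^3$.

Assign each patch to a well containing at least half of its mass.
Its conductance is at least $1/(2Q)$ and only the bridge joins the wells, so its part in the other well has mass at most $Q$.
Each well has mass more than $Q^2$ and is therefore assigned some patch.
Two patches assigned to different wells have capacity at most $2Q+1<v^3/Q$ between them, so they are not linked.
This contradicts (iii).
Thus $Q^*\ge2^\ell/24$, which exceeds $\exp(\sqrt\Delta/3)$ for large $\ell$.
\end{proof}

By Proposition~\ref{prop:overlap}, every window system for these chains also has cost $\exp[\Omega(\sqrt\Delta)]$.

\section{Conclusion}

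We have bounded the cost of the best patchwork of a finite reversible chain, including the cost of determining the weights.
Few slow modes are necessary for a small cost.
If $s$ and $1/p$ are polynomial in $n$, a cost $\exp[O(\sqrt{n\ln n})]$ can always be achieved, and the cost is polynomial if in addition the measure is uniform or $s$ and $1/p$ are bounded.
The two-well chains of Sec.~\ref{sec:lower} require $\exp[\Omega(\sqrt n)]$, with or without overlaps.

The results have three limitations.
A factor $\sqrt{\ln n}$ remains between the exponents.
The construction uses the whole transition graph and is not an efficient algorithm for finding the patches.
Finally, stochastic differential equations are covered through reversible lattice discretizations, and we have not realized the lower bound by a smooth potential.

\appendix
\section{Non-strict Truncation}

Repeated non-strict truncation leads to chains of the form $P_w(y|x)=P(y|x)\min\{1,w(y)/w(x)\}$ for $y\neq x$, with stationary measure proportional to $w\Pi$, cf.\ the appendix of Ref.~\cite{KB16}.
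For them the obstruction of Sec.~\ref{sec:lower} is absent.
The following argument adapts a spanning tree construction of Olesker-Taylor and Zanetti \cite{OZ21}.

Let $D=\Lambda^{O(1)}$ now denote the diameter of $X$, and take a tree of shortest paths with root $o$.
Let $m(x)$ be the mass of $x$ and all its descendants, and $w=m/\Pi$.
Then $w\ge1$ and $\sum_xm(x)\le D+1$, so the factors for reweighting to $\Pi$ are at most $D+1$.
By Eq.~\eqref{eq:basic} the edge from $y$ to its parent $y'$ has $m(y)P_w(y'|y)\ge p\,m(y)$.
The sum of $m$ over $y$ and its descendants is at most $(D+1)m(y)$.
The Cauchy--Schwarz inequality along the tree therefore gives
\begin{align}
\sum_xm(x)[F(x)-F(o)]^2\le D(D+1)\sum_{y\ne o}m(y)[F(y)-F(y')]^2.
\end{align}
So $P_w$ has relaxation time at most $(D+1)^2/p=\Lambda^{O(1)}$.
For the chains of Theorem~\ref{thm:lower} this is polynomial in $\Delta$, while every patchwork has superpolynomial cost.

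\end{document}
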